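# Beyond Linear Mixture MDPs: Classification and Horizon-Free Learning of Models with Low-Dimensional Value Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Known horizon-free regret bounds for reinforcement learning (RL) need either a model class with a small covering number, as in linear mixture Markov decision processes (MDPs), or a low-rank kernel, as in linear MDPs. We show that a one-step condition suffices: for each fixed function $V$, the predictions $PV$ made by the models form a class of dimension at most $d$.

We first classify such models. A convex class whose one-step fat-shattering dimension is $d$ is, up to a small error, the sum of a $d$-dimensional linear mixture MDP and a $d$-dimensional linear MDP. We then give an algorithm with regret $\tilde O(d\sqrt K+d^3)$ over $K$ episodes for every such class, and the leading term is minimax optimal. For an arbitrary class of one-step eluder dimension $d$, we prove a weaker classification and regret $\tilde O(d^{O(1)}\sqrt K)$. No term depends on the number of states, the number of parameters or a covering number of the models, and the horizon enters only through logarithms. The algorithm is not computationally efficient.

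## 1 Introduction

Episodic RL differs from a contextual bandit because the learner must plan over many steps under unknown transitions. Jiang and Agarwal (2018) asked whether this makes it statistically harder when the total reward of an episode is at most one. A regret bound is called *horizon-free* if it depends on the episode length $H$ only through logarithms. Such bounds are well developed for tabular MDPs (Wang et al., 2020; Zhang et al., 2021a; Zhou et al., 2026).

With function approximation, two separate mechanisms are known. A *linear mixture MDP* has $d$ unknown parameters, and Zhou and Gu (2022) obtained the optimal regret $\tilde O(d\sqrt K+d^2)$ for it. A *linear MDP* can have infinitely many parameters, but all its predictions $PV$ lie in one $d$-dimensional space. Neither mechanism covers a linear mixture MDP on an infinite state space with one extra state whose next-state law is arbitrary. Zhou and Gu (2022) also note that their bound is loose for tabular MDPs, which have $|\mathcal S|^2|\mathcal A|$ parameters.

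Their algorithm suggests another measure of complexity. It rests on value-targeted regression, which only predicts quantities of the form $[PV](s,a)$. Once $V$ is fixed, this problem has dimension at most $d$ in both linear models, $d+1$ in the example above, and $|\mathcal S||\mathcal A|$ in a tabular MDP. This leads to the following question:

> *Which model classes have low-dimensional one-step problems, and is this property alone enough for horizon-free RL?*

Our contributions are as follows.

- **Classification.** For convex classes, the two linear models and their sum are the only possibilities (Theorem 4.2). An arbitrary class splits into $e^{\tilde O(d^2)}$ cells within which models differ by nearly low-rank kernels (Theorem 4.4).
- **Optimal horizon-free regret.** Every convex class of one-step dimension $d$ admits regret $\tilde O(d\sqrt K+d^3)$, and the bound adapts to the variance of the optimal value function (Theorem 5.1). Without convexity, horizon-free $\sqrt K$ regret still holds, with a larger power of $d$ (Theorem 5.2).
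- **Transfer from bandits.** If the one-step bandits of a convex class have $\tilde O(\sqrt K)$ regret, then RL over the class has horizon-free $\tilde O(\sqrt K)$ regret (Corollary 5.3). Bandit regret $K^{1/2+a}$ does not suffice for any $a>0$ (Proposition 5.6).

Table 1 compares these bounds with earlier ones.

**Table 1.** Horizon-free regret, with values normalized to $[0,1]$.

| Result | Model class | Regret | Efficient? |
|---|---|---|---|
| Zhou and Gu (2022) | Linear mixture | $\tilde O(d\sqrt K+d^2)$ | Yes |
| Chen et al. (2022) | Linear MDP, shortest path | $\tilde O(d^{3.5}\sqrt K)$ | No |
| Wang et al. (2024) | Eluder dimension $d_E$ and bracketing number $N$ | $\tilde O(\sqrt{d_EK\log N}+d_E\log N)$ | No |
| Theorem 5.1 | Any convex class | $\tilde O(d\sqrt K+d^3)$ | No |
| Theorem 5.2 | Any class | $\tilde O(d^{O(1)}\sqrt K)$ | No |
| Lower bound (Zhou and Gu, 2022) | Linear mixture | $\Omega(d\sqrt K)$ | – |

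**Notation.** We write $\|\cdot\|$ for the supremum norm of a function and $\|\cdot\|_2$ for the Euclidean norm. Truncation to $[a,b]$ is $[\cdot]_{[a,b]}$, and $\mathrm{sign}(0)=1$. The symbol $\tilde O$ hides polylogarithmic factors in all parameters, including $1/\delta$. Throughout, $d\ge1$ and $T\ge2$ are integers.

## 2 Related Work

**Horizon-free RL with function approximation.** Zhang et al. (2021b), Kim et al. (2022) and Zhou and Gu (2022) treat linear mixture MDPs, and Zhao et al. (2023) give a variance-dependent bound for them. For linear MDPs (Jin et al., 2020), horizon-free bounds are due to Chen et al. (2022) for shortest paths and Zhang et al. (2024) for a fixed horizon. The closest general results are those of Huang et al. (2024) and Wang et al. (2024). Like Ayoub et al. (2020), they need both an eluder dimension that couples different value functions and a covering number of the models.

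**Unifying frameworks.** Bilinear classes (Du et al., 2021) and the framework of Chen et al. (2023) contain both linear models. They are sufficient conditions, and their bounds are polynomial in $H$. Theorem 4.2 goes in the other direction and derives linear structure from a statistical property.

**Sources of the techniques.**

- The exact algebraic form of Theorem 4.2 is an argument of Flanders (1962) on spaces of matrices of bounded rank. We make it quantitative with the maximal-volume principle (Goreinov and Tyrtyshnikov, 2001).
- The algorithm uses optimistic elimination (Jiang et al., 2017) and Scheffé-type tests (Devroye and Lugosi, 2001; Sun et al., 2019).
- The analysis splits a value function into a reference and a remainder (Azar et al., 2017; He et al., 2023), and uses the self-bounding variance argument of Chen et al. (2021, 2022).

## 3 Preliminaries

### 3.1 Model classes and their one-step problems

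Let $\mathcal S$ be countable, $\mathcal A$ finite, and $\mathcal X=\mathcal S\times\mathcal A$. Let $\mathcal V$ be the set of functions $\mathcal S\to[-1,1]$. For a signed kernel $Q$, put $[QV](x)=\sum_{s'}Q(s'|x)V(s')$.

The learner knows a class $\mathcal P$ of transition kernels. A *difference* is a kernel $P-P'$ with $P,P'\in\mathcal P$. We measure $\mathcal P$ by the fat-shattering dimension and the eluder dimension (Russo and Van Roy, 2013) of the classes $\{PV:P\in\mathcal P\}$.

**Definition 3.1 (One-step dimensions).**

- $\mathrm{fat}(\mathcal P,\epsilon)$ is the supremum of all $n$ for which there are $V\in\mathcal V$, points $x_1,\dots,x_n$ and reals $y_1,\dots,y_n$ such that every $\sigma\in\{\pm1\}^n$ has a $P\in\mathcal P$ with $\sigma_i([PV](x_i)-y_i)\ge\epsilon$ for all $i$.
- $\mathrm{elu}(\mathcal P,\epsilon)$ is the supremum of all $n$ for which there are $V\in\mathcal V$, $\epsilon'\ge\epsilon$, points $x_k$ and differences $\Delta_k$ with $\sum_{i<k}[\Delta_kV](x_i)^2\le\epsilon'^2<[\Delta_kV](x_k)^2$ for all $k\le n$.

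In both cases a single $V$ serves the whole sequence.

Each $V:\mathcal S\to[0,1]$ also defines a *one-step bandit*. In every round the learner sees $x\in\mathcal X$ and $y\in[0,1]$, taken from a sequence fixed in advance. It chooses between the sure payoff $y$ and a Bernoulli payoff with mean $[PV](x)$, where $P\in\mathcal P$ is unknown. Let $\mathsf R(K)$ be the supremum over $V$ of the minimax expected regret in $K$ rounds.

### 3.2 Reinforcement learning

We describe the interaction as one trajectory. At step $t\le T$ the learner sees $s_t$, picks $a_t$, and moves to $s_{t+1}\sim\mathbb P(\cdot|x_t)$, where $x_t=(s_t,a_t)$. It knows a reward $r:\mathcal X\to[-1,1]$ and a function $\chi:\mathcal S\to[0,1]$. A kernel $P$ is *admissible* if

$$g\chi(s)+V(s)=\max_a\{r(s,a)+[PV](s,a)\}\quad\text{for all }s \tag{3.1}$$

has a solution with $|g|\le1$ and $V:\mathcal S\to[0,1]$. Fix one solution $(g_P^*,V_P^*)$ for each admissible $P$.

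**Assumption 3.2.** The true kernel $\mathbb P$ belongs to $\mathcal P$ and is admissible. Its solution is denoted $(g^*,V^*)$.

With $\mathbb VV=\mathbb PV^2-(\mathbb PV)^2$, define

$$\mathrm{Regret}(n)=\sum_{t\le n}\big(g^*\chi(s_t)-r(x_t)\big),\qquad \mathrm{Var}_n=\sum_{t\le n}[\mathbb VV^*](x_t).$$

**Episodic MDPs.** The trajectory starts in a terminal state $s_\perp$. This state gives no reward and draws the initial state of the next episode from a law that does not depend on the action. Rewards are nonnegative. From any state and under any policy, the reward collected before reaching $s_\perp$ is at most $1$, and the expected time to reach it is at most an integer $H$.

Take $\chi=\mathbb 1\{s=s_\perp\}$. The optimal value function solves (3.1), with $g$ equal to the optimal expected return. Iterating (3.1) until termination shows that every solution has this $g$. After $K$ episodes the regret is therefore $Kg^*$ minus the total reward. By Azuma's inequality, it is within $\tilde O(\sqrt K)$ of the usual sum of value gaps.

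A fixed horizon is modelled by including the stage in the state. A $d$-dimensional linear mixture MDP with an unknown initial law then gives a convex class with $\mathrm{fat}(\mathcal P,\epsilon)\le d+1$ for all $\epsilon>0$.

## 4 Classification of Model Classes

**Definition 4.1 (Hybrid class).** Let $B\ge1$. The class $\mathcal P$ is *$(d,B,\zeta)$-hybrid* if there are a kernel $P_0$ and features $\phi(s'|x),\psi(x)\in\mathbb R^d$ with the following property. Each $P\in\mathcal P$ has a vector $\theta_P\in\mathbb R^d$ and an $\mathbb R^d$-valued signed measure $\mu_P$ such that, for all $V\in\mathcal V$ and $x\in\mathcal X$,

$$\Big|[PV](x)-[P_0V](x)-\underbrace{\langle\theta_P,\phi_V(x)\rangle}_{\text{linear mixture}}-\underbrace{\langle\psi(x),\mu_PV\rangle}_{\text{linear MDP}}\Big|\le\zeta .$$

Here $\phi_V(x)=\sum_{s'}\phi(s'|x)V(s')$ and $\mu_PV=\sum_{s'}\mu_P(s')V(s')$. The four vectors in the display have Euclidean norm at most $B$.

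**Theorem 4.2.** If $\mathcal P$ is convex and $\mathrm{fat}(\mathcal P,\epsilon)\le d$, then $\mathcal P$ is $\big(d,\,6d^{3/2},\,48(d+1)^4\epsilon\big)$-hybrid.

**Remark 4.3.** The converse also holds. A $(d,B,\zeta)$-hybrid class has $\mathrm{fat}(\mathcal P,\epsilon)\le2d$ for $\epsilon>\zeta$, because a proper affine subspace cannot meet every open orthant. In particular, a convex class has bounded dimension over all scales only if it is hybrid to every accuracy.

Without convexity, the mixture part is replaced by a finite set of cells and the linear MDP by a low-rank kernel.

**Theorem 4.4.** Let $\mathrm{elu}(\mathcal P,\epsilon)\le d$, $m=2d+2$ and $m\epsilon\le\varrho\le1$. Then $\mathcal P$ can be split into at most $(3m^2/\varrho)^{m^2}$ cells with the following property. For every difference $\Delta$ of two models in one cell, there are $\psi:\mathcal X\to\mathbb R^{m^2}$ and an $\mathbb R^{m^2}$-valued measure $\mu$ such that, for all $V\in\mathcal V$ and all $x$,

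$$|[\Delta V](x)-\langle\psi(x),\mu V\rangle|\le\varrho,\qquad\|\psi(x)\|_2\le3m,\qquad\|\mu V\|_2\le m .$$

For convex classes, the hypothesis of Theorem 4.2 is forced whenever the one-step bandits are easy.

**Proposition 4.5.** Let $\mathcal P$ be convex, let $n\le\mathrm{fat}(\mathcal P,\epsilon)$ be an integer, and let $j=\lceil\epsilon^{-2}\rceil$. Then $\mathsf R(nj)\ge n\sqrt j/32$.

### 4.1 Proof sketch

Consider Theorem 4.2 with no error. Each $V$ defines a linear map $\Delta\mapsto\Delta V$ of rank at most $d$ on the span of the differences. Choose $V_0$ of maximal rank. Perturbing $V_0$ towards any $V$ cannot raise the rank. To first order, this says that if $\Delta V_0=0$, then $\Delta V$ lies in the image of the map defined by $V_0$.

That image is spanned by at most $d$ functions, which become the features $\psi$. The differences modulo $\{\Delta:\Delta V_0=0\}$ have at most $d$ coordinates, which become $\theta$. For the quantitative statement we replace rank by a largest determinant and bound the first-order term by Markov's polynomial inequality.

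## 5 Horizon-Free RL for Low-Dimensional Model Classes

The models in $\mathcal P$ may be impossible to estimate. The classification nevertheless implies that they have few distinct value functions. Algorithm 1 uses this through two finite objects, both constructed in Appendix B.

**Labels.** Each admissible $P$ receives a label $(g_P,V_P)$ from a finite set $\mathcal H\subset\mathbb R\times\mathcal V$, with

$$g_P\ge g_P^*,\qquad\big\|g_P\chi+V_P-\max_a\{r+PV_P\}\big\|\le1/T. \tag{5.1}$$

**Signs.** Each $U\in\mathcal V$ has a finite set $\Omega_U$ of functions $\mathcal X\to\{\pm1\}$. For every difference $\Delta$, some $\omega\in\Omega_U$ satisfies

$$|\Delta U|\le\omega\cdot\Delta U+2/T\quad\text{pointwise}. \tag{5.2}$$

> **Algorithm 1: Value-targeted elimination**
>
> **Input:** labels, signs, and parameters $\alpha,\beta,\gamma_1,\gamma_2$.
>
> Let $\mathcal C_1$ be the set of admissible models in $\mathcal P$. For phases $k=1,2,\dots$, until time $T$:
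>
> 1. Choose $P_k\in\mathcal C_k$ with the largest $g_P$. Set $V_k=V_{P_k}$ and $I_k=\emptyset$.
> 2. Play $a_t\in\arg\max_a\{r(s_t,a)+[P_kV_k](s_t,a)\}$, observe $s_{t+1}$, add $t$ to $I_k$, and update
> $$Q_k=\sum_{t\in I_k}\big(V_k(s_{t+1})-[P_kV_k](x_t)\big)^2,\qquad\tau_k=\alpha\sqrt{Q_k}+\beta,$$
> $$W_k=\sup_{P,P'\in\mathcal C_k}\sum_{t\in I_k}\big|[(P-P')V_P](x_t)\big|.$$
> Repeat until $W_k>\tau_k$. The phase is then *completed*.
> 3. Define
> $$\mathrm{err}_k(P,U)^2=\max_{\omega\in\Omega_U}\sum_{i\le k}\Big(\frac1{\tau_i}\sum_{t\in I_i}\omega(x_t)\big([PU](x_t)-U(s_{t+1})\big)\Big)^2 .$$
> Let $\mathcal C_{k+1}$ consist of those $P\in\mathcal C_k$ that satisfy, for all $V,V'\in\{V_{P'}:P'\in\mathcal C_k\}$,
> $$\mathrm{err}_k(P,V)\le\gamma_1,\qquad\mathrm{err}_k\big(P,(V-V')/2\big)\le\gamma_2 .$$
> If no model remains, keep $P_k$ and $V_k$ until time $T$.

**Phases.** A phase ends once the surviving models disagree noticeably along the trajectory. Until then, every surviving value function nearly satisfies a Bellman inequality under the true kernel. This bounds its total variance regardless of the length of the phase, so higher moments need not be estimated.

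**Testing differences.** To learn $\theta$, we must first cancel the linear MDP part, which changes with the value function. The error of this cancellation accumulates over phases. Differences of surviving value functions have small variance, so they can be tested at the finer tolerance $\gamma_2$. This confines the extra cost to the additive term.

**Theorem 5.1.** Suppose Assumption 3.2 holds. Let $\mathcal P$ be either convex with $\mathrm{fat}(\mathcal P,T^{-8})\le d$, or $(d,B,\zeta)$-hybrid with $\zeta\le1/(128T^2)$. Then there is an algorithm that, with probability at least $1-\delta$, changes its policy $\tilde O(d)$ times and satisfies

$$\mathrm{Regret}(n)=\tilde O\big(d\sqrt{\mathrm{Var}_n}+d^3\big)\quad\text{for all }n\le T .$$

**Theorem 5.2.** Suppose Assumption 3.2 holds, and let $\mathcal P$ be any class with $\mathrm{elu}(\mathcal P,T^{-8})\le d$. Then there is an algorithm that, with probability at least $1-\delta$, satisfies $\mathrm{Regret}(n)=\tilde O(d^{20}\sqrt{\mathrm{Var}_n}+d^{40})$ for all $n\le T$.

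Both theorems use Algorithm 1, unless $T$ is so small that every policy meets the bound. The exponents in Theorem 5.2 are not optimized.

**Corollary 5.3.** In the episodic setting, put $T=K(2H\lceil\log_2(K/\delta)\rceil+1)$. With probability at least $1-2\delta$, the regret over $K$ episodes is:

1. $\tilde O(d\sqrt K+d^3)$ under the hypotheses of Theorem 5.1;
2. $\tilde O(d^{O(1)}\sqrt K)$ under the hypotheses of Theorem 5.2;
3. $\tilde O(C^2\sqrt K+C^6)$ if $\mathcal P$ is convex and $\mathsf R(n)\le C\sqrt n\log^a(en)$ for all $n$, where $C\ge1$ and $a$ is a constant.

**Remark 5.4.** For $K\ge3d^2$, Zhou and Gu (2022) prove an $\Omega(d\sqrt K)$ lower bound on linear mixture MDPs with fixed features and a fixed initial state. The leading term in part 1 is therefore optimal up to logarithms. Taking $\chi\equiv1$ covers average-reward MDPs with rewards in $[0,1]$ and bias span at most $H$. There Theorem 5.1 gives $\tilde O(d\sqrt{HT}+Hd^3)$, whose leading term matches the lower bound of Wu et al. (2022).

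**Remark 5.5.** On linear mixture MDPs, Zhou and Gu (2022) retain three advantages: an efficient algorithm, the additive term $d^2$, and arbitrary initial states. Also, putting the stage into the state can multiply the dimension of the linear MDP part by $H$. Our theorems therefore do not imply the fixed-horizon bounds of Zhang et al. (2021a, 2024).

The exponent $1/2$ in the hypothesis of part 3 cannot be raised.

**Proposition 5.6.** For every $a\in(0,1)$ and $H\ge2$, there is a convex class with $\mathsf R(K)=O_a(K^{1/2+a})$ and expected episode length $O(H)$ on which every algorithm has worst-case expected regret $\Omega(\min\{K,H^a\})$.

## 6 Conclusion

Horizon-free learning requires only that each single value-targeted regression be low-dimensional. Among convex classes, this property describes exactly the sums of a linear mixture MDP and a linear MDP, and these can be learned with the optimal leading term $d\sqrt K$. It remains open to find an efficient algorithm, to reduce $d^3$ to $d^2$, and to determine the right power of $d$ without convexity.

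## Appendix A. Proof of Main Results in Section 4

### A.1 Proof of Theorem 4.2

The set of differences is convex and symmetric. Put $\kappa=4(d+1)^2\epsilon$ and $D_0=1$. For $n\ge1$, let

$$D_n=\sup\big|\det\big([\Delta_iV](x_j)\big)_{i,j\le n}\big|,$$

where the supremum is over $V\in\mathcal V$, differences $\Delta_i$ and points $x_j$. Choose $n\in\{0,\dots,d+1\}$ maximizing $D_n/\kappa^n$, so that $D_n>0$. Choose $V_0,\Delta_i,x_j$ such that the matrix $A_{ij}=[\Delta_iV_0](x_j)$ has $|\det A|\ge D_n/2$.

*Step 1: $n\le d$.* Suppose $n=d+1$. By the cofactor formula, the entries of $A^{-1}$ are at most $2D_{n-1}/D_n\le2/\kappa$ in absolute value. Each row of $\frac{\kappa}{2n}A^{-1}$ thus has $\ell_1$ norm at most one, so the corresponding combination of the $\Delta_i$ is a difference. This gives $P_j^{\pm}\in\mathcal P$ with

$$[(P_j^+-P_j^-)V_0](x_l)=\tfrac{\kappa}{2n}\mathbb 1\{j=l\}.$$

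For $\sigma\in\{\pm1\}^n$, the model $P_\sigma=\frac1n\sum_jP_j^{\sigma_j}$ satisfies $[P_\sigma V_0](x_l)=y_l+\sigma_l\epsilon$, with $y_l$ independent of $\sigma$. This contradicts $\mathrm{fat}(\mathcal P,\epsilon)\le d$. Hence $n\le d$ and $D_{n+1}\le\kappa D_n$.

*Step 2: the representation.* Fix $P_0\in\mathcal P$. For $P\in\mathcal P$, put $\Delta=P-P_0$. Define $\theta=\theta_P$ and $\psi(x)$ by

$$\sum_i\theta_iA_{ij}=[\Delta V_0](x_j),\qquad\sum_jA_{ij}\psi_j(x)=[\Delta_iV_0](x).$$

By Cramer's rule, their entries lie in $[-2,2]$. Set

$$\mu_{P,j}=\Delta(\cdot|x_j),\qquad\phi_i(\cdot|x)=\Delta_i(\cdot|x)-\sum_j\psi_j(x)\Delta_i(\cdot|x_j),$$

and pad all vectors with zeros to length $d$. The norms in Definition 4.1 are at most $\sqrt d(2+4d)\le6d^{3/2}$. It remains to bound, for fixed $x$, the linear functional

$$E(V)=[\Delta V](x)-\langle\theta,\phi_V(x)\rangle-\langle\psi(x),\mu_PV\rangle .$$

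*Step 3: the error.* For $V\in\mathcal V$ and $u\in[0,1]$, put $V_u=(1-u)V_0+uV$. Let $p(u)$ be the determinant with rows $\Delta_1,\dots,\Delta_n,\Delta$ and columns $x_1,\dots,x_n,x$, evaluated at $V_u$. Let $q(u)$ be its leading $n\times n$ minor. These polynomials have degree at most $n+1$ and $n$. On $[0,1]$ they are bounded by $\kappa D_n$ and $D_n$, respectively.

Subtract $\theta_i$ times row $i$ from the last row, and then $\psi_j(x)$ times column $j$ from the last column. The corner entry becomes $E(V_u)$. The other entries of the last row and column vanish at $u=0$. Therefore $p(u)=q(u)E(V_u)+O(u^2)$, which gives

$$p(0)=q(0)E(V_0),\qquad p'(0)=q'(0)E(V_0)+q(0)\big(E(V)-E(V_0)\big).$$

Since $|q(0)|\ge D_n/2$, we have $|E(V_0)|\le2\kappa$. Markov's inequality (Lemma C.3) then yields

$$|E(V)|\le2\kappa+4(n+1)^2\kappa+8n^2\kappa\le48(d+1)^4\epsilon.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.4

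The following lemma merges several value functions into one.

**Lemma A.1.** Let $\mathrm{elu}(\mathcal P,\epsilon)\le d$, $m=2d+2$ and $\varrho\ge m\epsilon$. There are no differences $\Delta_k$, functions $U_k\in\mathcal V$ and points $x_k$, for $k\le m$, such that

$$|[\Delta_kU_k](x_k)|>\varrho\ \text{ for all }k,\qquad|[\Delta_lU_k](x_i)|\le\varrho/m^2\ \text{ for all }k\text{ and all }i<l .$$

*Proof.* Suppose they exist, and let $U=\frac1m\sum_k\pm U_k$ with independent uniform signs. Given the other signs, at least one value of the $k$-th sign makes $|[\Delta_kU](x_k)|>\varrho/m$. So some choice of signs achieves this for at least $d+1$ indices. Moreover, $\sum_{i<l}[\Delta_lU](x_i)^2\le(\varrho/m)^2$ for every $l$. These indices contradict $\mathrm{elu}(\mathcal P,\epsilon)\le d$. ∎

*Proof of Theorem 4.4.* We build a tree with root $\mathcal P$. A node at depth $k$ carries triples $(\Delta_j,U_j,x_j)_{j\le k}$ and a set of models. On this set, each number $[PU_j](x_i)$ with $i,j\le k$ varies by at most $\varrho/m^2$.

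Suppose there are a difference $\Delta_{k+1}$ of two models in the node, a function $U_{k+1}\in\mathcal V$ and a point $x_{k+1}$ with

$$|[\Delta_{k+1}U_{k+1}](x_{k+1})|>\varrho,\qquad[\Delta_lU_{k+1}](x_i)=0\quad(i<l\le k+1).$$

Then append this triple, and split the node according to the interval of length $\varrho/m^2$ containing each new number. Otherwise the node is a leaf.

Along any path, $[\Delta_lU_j](x_i)$ with $i<l$ is zero if $j\ge l$, and is at most $\varrho/m^2$ in absolute value if $j<l$. By Lemma A.1 the depth is below $m$. There are thus at most $(3m^2/\varrho)^{m^2}$ leaves, which we take as the cells.

Let $\Delta=\Delta_{k+1}$ be a difference within a leaf of depth $k$. Let $F$ be the span of the rows $\Delta_l(\cdot|x_i)$ with $i<l\le k+1$, so that $\dim F\le m^2$. Every $U\in\mathcal V$ annihilated by $F$ has $\|\Delta U\|\le\varrho$. By $\ell_1$–$\ell_\infty$ duality, each row $\Delta(\cdot|x)$ is within $\ell_1$ distance $\varrho$ of an element of $F$, and that element has norm at most $3$. Take $\mu$ to be an Auerbach basis of $F$ (Lemma C.3) and $\psi(x)$ the coordinates of this element, padded with zeros. ∎

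### A.3 Proof of Proposition 4.5

Let $V$ shatter $x_1,\dots,x_n$ around $y$. The convex hull of the $2^n$ witnessing vectors contains $y+[-\epsilon,\epsilon]^n$, because its support function relative to $y$ is at least $\epsilon\|\cdot\|_1$.

Replace $V$ by $1/2+V/4$, transform $y$ in the same way, and put $b=1/(8\sqrt j)\le\epsilon/4$. By convexity, every $\sigma$ has a model with means $y_i+\sigma_ib\in[1/4,3/4]$. Draw $\sigma$ uniformly and show each pair $(x_i,y_i)$ exactly $j$ times.

The laws of the history under two vectors that differ only in $\sigma_i$ have KL divergence at most $j\cdot64b^2/3=1/3$. Their total variation distance is therefore below $1/2$. In each round the learner errs with probability at least $1/4$, so the regret is at least $njb/4=n\sqrt j/32$. ∎

## Appendix B. Proof of Main Results in Section 5

### B.1 A general regret bound

Given $0<4\gamma_2\le\gamma_1\le1$ and an integer $M\ge1$, set

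$$\iota=C_0\Big(\log|\mathcal H|+\max_U\log|\Omega_U|+M\log T+\log\frac1\delta\Big),\qquad\alpha=\frac{10\sqrt\iota}{\gamma_1},\qquad\beta=\frac{432\,\iota}{\gamma_2^2},$$

where $C_0$ is a large absolute constant.

We record three deterministic facts. First, $W_k\le\tau_k+2$ at all times, since one step adds at most $2$ to $W_k$ and $\tau_k$ never decreases.

Second, put $e_i(f)=\tau_i^{-1}\sum_{t\in I_i}|f(x_t)|$ for a completed phase $i$. Suppose $U$ is tested with tolerance $\gamma$ after phase $k$. Choosing $\omega$ as in (5.2) and using the triangle inequality gives

$$\Big(\sum_{i\le k}e_i\big((P-P')U\big)^2\Big)^{1/2}\le2\gamma+2/\beta\le3\gamma\qquad\text{for }P,P'\in\mathcal C_{k+1}. \tag{B.1}$$

Third, each completed phase $k$ has a *witness*. This is a difference $\Delta_k$ of two models in $\mathcal C_k$ and a function $G_k\in\{V_P:P\in\mathcal C_k\}$ with $e_k(\Delta_kG_k)>1$.

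**Lemma B.1.** Suppose that on no trajectory are $M$ phases completed with $\mathbb P\in\mathcal C_M$. Then, with probability at least $1-\delta$, there are at most $M$ phases and

$$\mathrm{Regret}(n)=O\big(\alpha\sqrt{M\,\mathrm{Var}_n}+M\beta\big)\quad\text{for all }n\le T .$$

*Proof.* *Step 1: concentration.* Let $\xi_t(U)=[\mathbb PU](x_t)-U(s_{t+1})$, and let $k(t)$ index the model in use at step $t$. Put $q_t=(V_{k(t)}(s_{t+1})-[P_{k(t)}V_{k(t)}](x_t))^2\in[0,4]$. Its conditional mean is

$$\bar q_t=[\mathbb VV_{k(t)}](x_t)+[(P_{k(t)}-\mathbb P)V_{k(t)}](x_t)^2 .$$

Let $\mathcal U$ contain the label functions, $\pm V^*$, and all half-differences of these. By Lemma C.1 and a union bound, the following hold together with probability at least $1-\delta$.

- **(E1)** $\sum_tb_t\omega(x_t)\xi_t(U)\le\sum_tb_t^2[\mathbb VU](x_t)+\iota$. This holds for all $U\in\mathcal U$, all $\omega\in\Omega_U$, and all sequences $(b_t)_{t\le T}$ of multiples of $1/T$ in $[-\frac12,\frac12]$ with at most $M$ constant pieces.
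- **(E2)** $\sum_{t\in I}\xi_t(Z^2)\le\frac12\sum_{t\in I}[\mathbb VZ](x_t)+8\iota$, for all intervals $I$ and all $Z=(1+U)/2$ with $U\in\mathcal U$.
- **(E3)** $|\sum_{t\in I}(q_t-\bar q_t)|\le\frac12\sum_{t\in I}\bar q_t+8\iota$, for all intervals $I$.
- **(E4)** $\sum_{t\le n}\xi_t(V_{k(t)})\le j^{-1}\sum_{t\le n}\bar q_t+j\iota$, for all $n\le T$ and all integers $j\in[2,3T]$.

There are at most $(2T^2)^M$ sequences in (E1). For (E2) and (E3) we divide the increments by $8$ and use $\mathbb V(Z^2)\le4\mathbb VZ$ and $q_t^2\le4q_t$. The rest of the proof takes place on this event.

*Step 2: total variance.* Suppose $U\in\mathcal U$ satisfies $U(s_t)\le[\mathbb PU](x_t)+u_t$ on an interval $I$, with $u_t\ge0$. Then

$$\sum_{t\in I}[\mathbb VU](x_t)\le8\sum_{t\in I}u_t+72\iota. \tag{B.2}$$

Indeed, $Z=(1+U)/2$ takes values in $[0,1]$, so $[\mathbb PZ](x_t)^2\ge Z(s_t)^2-u_t$. Telescoping gives $\sum_I\mathbb VZ\le1+\sum_Iu_t+\sum_I\xi_t(Z^2)$. Now apply (E2) and $\mathbb VU=4\mathbb VZ$.

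*Step 3: surviving value functions are close in variance.* Suppose $\mathbb P\in\mathcal C_k$, and consider any moment of phase $k$. Define the seminorm $|U|_k=(\sum_{t\in I_k}[\mathbb VU](x_t))^{1/2}$.

Let $(P,g,V)$ be either $(\mathbb P,g^*,V^*)$ or $(P,g_P,V_P)$ with $P\in\mathcal C_k$. In both cases $g\le g_{P_k}$. By (3.1), (5.1) and the greedy choice of $a_t$,

$$(V_k-V)(s_t)\le[\mathbb P(V_k-V)](x_t)+|[(P_k-\mathbb P)V_k](x_t)|+|[(P-\mathbb P)V](x_t)|+2/T .$$

So (B.2) applies to $(V_k-V)/2$ with $\sum u_t\le\tau_k+3$. Since $\tau_k\ge96\iota$, this gives the first bound below, and the second follows from it and (E3):

$$|V_k-V|_k\le6\sqrt{\tau_k},\qquad|V|_k\le\sqrt{2Q_k}+7\sqrt{\tau_k}. \tag{B.3}$$

*Step 4: the true model survives.* Suppose phase $k<M$ is completed with $\mathbb P\in\mathcal C_k$, and let $U$ be tested with tolerance $\gamma$. The sets $\mathcal C_i$ are nested, so (B.3) applies in every phase $i\le k$.

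Put $\nu=\max_{i\le k}|U|_i/\tau_i$. For a half-difference, $\nu^2\le36/\beta$. For a label function, $\nu^2\le4/\alpha^2+98/\beta$. In both cases $\nu^2\le\gamma^2/(12\iota)$.

Fix $\omega\in\Omega_U$. Put $Y_i=\sum_{t\in I_i}\omega(x_t)\xi_t(U)$ and $Y=(\sum_{i\le k}Y_i^2/\tau_i^2)^{1/2}$, and assume $Y>0$. Let $\kappa=6\iota/\gamma\le\beta/2$. On $I_i$, take $b_t$ to be $\kappa Y_i/(Y\tau_i^2)$ rounded towards zero to a multiple of $1/T$. After phase $k$, take $b_t=0$. Then (E1) gives

$$\kappa Y-2\le\kappa^2\nu^2+\iota,\qquad\text{so}\qquad Y\le\kappa\nu^2+3\iota/\kappa\le\gamma .$$

Hence $\mathbb P\in\mathcal C_{k+1}$. By induction and the hypothesis of the lemma, phase $M$ is never completed and $\mathbb P$ is never eliminated.

*Step 5: regret.* Evaluate all quantities at time $n$. Put $\Gamma=\sum_k\tau_k$ and $\bar Q=\sum_{t\le n}\bar q_t$. Using (B.3) with $V=V^*$, the bound $W_k\le\tau_k+2$, and then (E3), we get

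$$\bar Q\le2\mathrm{Var}_n+75\Gamma,\qquad\sum_kQ_k\le3\mathrm{Var}_n+113\Gamma .$$

By Cauchy–Schwarz, $\Gamma\le M\beta+\alpha\sqrt{M(3\mathrm{Var}_n+113\Gamma)}$. Since $\alpha^2\le\beta$, it follows that $\Gamma=O(\alpha\sqrt{M\,\mathrm{Var}_n}+M\beta)$.

For $t\in I_k$, optimism and (5.1) give

$$g^*\chi(s_t)-r(x_t)\le[(P_k-\mathbb P)V_k](x_t)+\xi_t(V_k)+V_k(s_{t+1})-V_k(s_t)+1/T .$$

Sum over $t$ and use (E4) with $j=\lceil(\bar Q/\iota)^{1/2}\rceil+2$. The result is $\mathrm{Regret}(n)\le\Gamma+4M+1+2\sqrt{\iota\bar Q}+3\iota$, which proves the lemma. ∎

### B.2 Proof of Theorem 5.1

We begin with a fact used for both theorems. Put $\lambda=1/(4T)$ and $\eta=\lambda^2/8=1/(128T^2)$. For admissible $P$, let $U_P$ be the fixed point of the $(1-\lambda)$-contraction

$$\mathcal T_PU=\max_a\{r-g_P^*\chi+(1-\lambda)PU\}.$$

This operator moves $V_P^*-\frac12$ by at most $\lambda/2$. So $U_P$ is within $\frac12$ of that function, and $U_P\in\mathcal V$. Since $4\lambda=1/T$,

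$$V\in\mathcal V,\quad\|V-U_P\|\le\lambda,\quad0\le g-g_P^*\le\lambda\quad\Longrightarrow\quad(g,V)\text{ satisfies (5.1)}. \tag{B.4}$$

The regret is always at most $2T$, so we may assume $T\ge\max\{80,d+1\}$. Theorem 4.2 then reduces the convex case to the hybrid case with $\zeta\le\eta$. Set

$$L=\lceil6\log_2(BT)\rceil,\quad m=dL+1,\quad\gamma_1=\tfrac18,\quad\gamma_2=\tfrac1{44\sqrt m},\quad M=4dL+1 .$$

**Labels.** Split the admissible models into cells on which $\theta_P$ varies by at most $\eta/B$. Pick a model $\bar P$ in each cell, and put $w_P=(\mu_P-\mu_{\bar P})U_P$. Then

$$\|PU_P-\bar PU_P-\langle\psi,w_P\rangle\|\le3\eta .$$

Split further, so that $w_P$ varies by at most $\eta/B$ and $g_P^*$ by at most $\eta$. For $P,P'$ in one final cell, the contraction

$$U\mapsto\max_a\{r-g_P^*\chi+(1-\lambda)(\bar PU+\langle\psi,w_P\rangle)\}$$

moves $U_P$ by at most $3\eta$ and $U_{P'}$ by at most $5\eta$. Hence $\|U_P-U_{P'}\|\le8\eta/\lambda=\lambda$.

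Label each cell by the supremum of $g_P^*$ over it and the function $U_{P'}$ of one member. These labels are valid by (B.4), and $\log|\mathcal H|=O(dL)$ by Lemma C.3.

**Signs.** Put $\varphi_U=(\phi_U,\psi)$, so that $\|\varphi_U(x)\|_2\le2B$. For every difference $\Delta$ there is a $v\in\mathbb R^{2d}$ with $\|v\|_2\le3B$ and $\|\Delta U-\langle v,\varphi_U\rangle\|\le2\zeta$. Let $\Omega_U$ consist of the functions $\mathrm{sign}\langle v,\varphi_U\rangle$, with $v$ in a $1/(4BT)$-net of this ball. Then (5.2) holds and $\log|\Omega_U|=O(dL)$.

**Number of phases.** Suppose $M$ phases are completed with $\mathbb P\in\mathcal C_M$. Then $2T>\beta$, so $4/T\le\gamma_2$. Define

$$z_k(f)=\frac1{\tau_k}\sum_{t\in I_k}\mathrm{sign}\big([\Delta_kG_k](x_t)\big)f(x_t),\qquad U_k=\frac{G_k-V_{\mathbb P}}2 .$$

We have $|z_k(f)|\le e_k(f)$ and $z_k(\Delta_kG_k)>1$. Each $k$ therefore has at least one of two types:

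$$\text{type I: }z_k(\Delta_kV_{\mathbb P})>\tfrac12,\qquad\text{type II: }z_k(\Delta_kU_k)>\tfrac14 .$$

We apply Lemma C.2 three times, with $\varepsilon=1/(BT)$, to at most $T$ vectors of norm at most $BT$. In dimension $p$, at most $pL$ of them are new. A functional $z_k-\sum_{i<k}c_iz_i$ with $\|c\|_2\le1$ has total mass at most $T/\beta$. Inside it, replacing $\Delta U$ by its hybrid representation costs at most $2\zeta T/\beta\le1/T$.

*First application.* Consider the vectors $z_k(\varphi_{V_{\mathbb P}})\in\mathbb R^{2d}$. If the $k$-th is not new, then (B.1) gives

$$z_k(\Delta_kV_{\mathbb P})\le\sum_{i<k}c_iz_i(\Delta_kV_{\mathbb P})+4/T\le3\gamma_1+\gamma_2<\tfrac12 .$$

So at most $2dL$ phases have type I.

*Second application.* At most $dL$ of the vectors $z_k(\psi)$ are new. Let $J$ be the set of the other indices of type II. For $k\in J$ there is a functional $\tilde z_k=z_k-\sum_{i<k}c_{ki}z_i$ with $\|c_k\|_2\le1$ and $\|\tilde z_k(\psi)\|_2\le\varepsilon$.

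Put $y_k=\tilde z_k(\phi_{U_k})$. Let $\vartheta_k$ be the difference of the vectors $\theta$ of the two models forming $\Delta_k$. Since $\tilde z_j$ nearly annihilates $\psi$,

$$|\tilde z_j(\Delta_kU_j)-\langle\vartheta_k,y_j\rangle|\le2B\varepsilon+1/T\le\gamma_2\qquad(j,k\in J).$$

The function $U_k$ is tested after phase $k-1$, if $k>1$. The function $U_j$ is tested after phase $j$. So (B.1) gives

$$\langle\vartheta_k,y_k\rangle>\tfrac14-4\gamma_2,\qquad|\langle\vartheta_k,y_j\rangle|\le(3\sqrt2+1)\gamma_2\le6\gamma_2\quad(j<k).$$

*Third application.* Suppose $|J|\ge m$. Then one of the first $m$ vectors $y_k$, $k\in J$, is not new. For that index, $\langle\vartheta_k,y_k\rangle\le6\gamma_2\sqrt m+\gamma_2$. This gives $\frac14<11\gamma_2\sqrt m=\frac14$, which is false. So $|J|\le dL$.

Altogether $M\le4dL$, a contradiction. Lemma B.1 therefore applies, with $\iota=\tilde O(d)$, $\alpha=\tilde O(\sqrt d)$, $\beta=\tilde O(d^2)$ and $M=\tilde O(d)$. ∎

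### B.3 Proof of Theorem 5.2

Keep $\lambda$ and $\eta$ from B.2, and now set

$$L=\lceil10\log_2T\rceil,\quad m=2d+2,\quad R=m^2L+1,\quad M=L(d+1)mR,\quad\gamma_1=4\gamma_2=\frac1{24m^2RM^3}.$$

We may assume $T\ge1/\gamma_1$, since otherwise the regret is at most $2/\gamma_1$. Put $\varrho=T^{-4}$.

**Signs.** Fix $U$ and split $\{PU:P\in\mathcal P\}$ recursively. If two functions in a part differ by more than $\varrho$ at some point, split that part by the value at this point, using intervals of length $\varrho/\sqrt d$. A path with $d+1$ splits would contradict the eluder bound. So the class has a $\varrho$-cover of size at most $(3\sqrt d/\varrho)^d$. Let $\Omega_U$ consist of the signs of differences of cover elements. Then (5.2) holds.

**Labels.** Take the cells of Theorem 4.4 and fix a model $\bar P$ in each. For admissible $P$, put $\Delta=P-\bar P$, with $\psi$ and $\mu$ as in that theorem. Round $g_P^*$ up to a multiple $g$ of $\eta$. For bounded $f:\mathcal X\to\mathbb R$, let $V[f]$ be the fixed point of

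$$V\mapsto\big[\max_a\{r-g\chi+(1-\lambda)(\bar PV+f)\}\big]_{[-1,1]} .$$

The map $f\mapsto V[f]$ is $1/\lambda$-Lipschitz. If $\|\Delta V[f]-f\|\le7\eta$, then the truncation of $\mathcal T_P$ moves $V[f]$ by at most $8\eta$. This truncated operator has fixed point $U_P$, so $(g,V[f])$ is a valid label by (B.4). We find such an $f$ with a short description.

Given $f_1,\dots,f_j$, let $F_j=\{\sum_ic_if_i:\|c\|_2\le1\}$, with $F_0=\{0\}$. Fix a smallest $\lambda\eta/2$-net of $F_j$. Suppose some net point $f$ has $\Delta V[f]$ at distance more than $\eta$ from $F_j$. Then put $U_{j+1}=V[f]$, and use the cover above to choose $f_{j+1}$ within $\varrho$ of $\Delta U_{j+1}$. Repeat for as long as possible.

Each vector $\mu U_{j+1}$ with $j<R$ is new at accuracy $\varrho$, in the sense of Lemma C.2. Otherwise the distance just considered would be at most $(1+3m+2\sqrt R)\varrho\le\eta$. Among $R$ such vectors at most $m^2L$ are new, so the process stops at some $j<R$.

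At that point every net point $f'$ has an $h(f')\in F_j$ within $\eta$ of $\Delta V[f']$. For $f\in F_j$, average the $h(f')$ with weights proportional to $\max\{0,\lambda\eta-\|f-f'\|\}$. This defines a continuous map $F_j\to F_j$ that stays within $3\eta$ of $f\mapsto\Delta V[f]$. By Brouwer's theorem it has a fixed point. The nearest net point $f'$ satisfies $\|\Delta V[f']-f'\|\le5\eta$, as required.

The label is determined by the cell, by $g$, and by at most $R$ choices each of a net point and a cover element. Hence $\log|\mathcal H|=O(R^2\log T)=\tilde O(d^4)$.

**Number of phases.** Suppose $M$ phases are completed. By (B.1), $e_i(\Delta_lG_k)\le3\gamma_1$ whenever $i<l$ and $i\le k$. We extract a configuration forbidden by Lemma A.1.

*Step 1: pass to points.* In phase $i$, discard the steps with $|[\Delta_iG_i](x_t)|\le1/T$. The remaining steps contribute more than $1/2$ to $e_i(\Delta_iG_i)$. By averaging, one of them is at a point $\bar x_i$ with

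$$\sum_{l>i,\;k\ge i}|[\Delta_lG_k](\bar x_i)|\le6M^2\gamma_1|[\Delta_iG_i](\bar x_i)| .$$

By the pigeonhole principle, we can keep $(d+1)mR$ indices with $|[\Delta_iG_i](\bar x_i)|\in(\rho,2\rho]$ for a common $\rho\ge1/T$. Put $\kappa=1/(2m^2R)$. Then $|[\Delta_lG_k](\bar x_i)|\le\kappa\rho/M$ for $i<l$ and $i\le k$.

*Step 2: thin the indices.* Fix $k$. The indices $i<k$ with $|[\Delta_iG_k](\bar x_i)|>\kappa\rho$ form an eluder sequence for $G_k$ at scale $\kappa\rho\ge T^{-2}$. There are thus at most $d$ of them. Going backwards, keep each remaining index $k$ and delete these indices $i$. This leaves at least $mR$ indices on which

$$|[\Delta_lG_k](\bar x_i)|\le\kappa\rho\quad\text{whenever }i\le\min\{k,l\},\text{ unless }i=k=l. \tag{B.5}$$

*Step 3: cancel the other entries.* Divide $mR$ of these indices into $m$ consecutive groups of size $R$. We choose an index $k_p$ from group $p$, for $p=m,\dots,1$ in turn. Given the later choices, define

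$$y(U)=\big([\Delta_{k_l}U](\bar x_{k_i})\big)_{p<i<l\le m}.$$

This vector has at most $m^2$ coordinates. Apply Lemma C.2 with $\varepsilon=\rho/(2m^2)$ to the vectors $y(G_k)$, listing group $p$ in decreasing order. Some index $k_p$ is not new. So there is a function

$$\tilde G_p=G_{k_p}-\sum_{j>k_p}c_jG_j,\qquad\|c\|_2\le1,\qquad\|y(\tilde G_p)\|_2\le\frac{\rho}{2m^2},$$

where $j$ runs over group $p$. Together with (B.5), this gives

$$|[\Delta_{k_p}\tilde G_p](\bar x_{k_p})|>\frac\rho2,\qquad|[\Delta_{k_l}\tilde G_p](\bar x_{k_i})|\le\frac\rho{2m^2}\quad\text{for all }p\text{ and all }i<l .$$

The functions $\tilde G_p/R$ lie in $\mathcal V$, and they contradict Lemma A.1 at scale $\rho/(2R)\ge mT^{-8}$.

Lemma B.1 now applies with $M,\iota=\tilde O(d^4)$ and $1/\gamma_1=\tilde O(d^{16})$, which gives the theorem. ∎

### B.4 Proof of Corollary 5.3

By Markov's inequality applied repeatedly, an episode lasts more than $2Hj$ steps after its reset with probability at most $2^{-j}$. So $K$ episodes end within $T$ steps with probability at least $1-\delta$.

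By (3.1), inequality (B.2) applies to $-V^*$ and gives

$$\mathrm{Var}_n\le8\sum_{t\le n}\max\{0,\,g^*\chi(s_t)-r(x_t)\}+72\iota .$$

Over $K$ episodes the sum is at most $K$. This proves parts 1 and 2.

For part 3, Proposition 4.5 shows that every integer $n\le\mathrm{fat}(\mathcal P,T^{-8})$ satisfies $n\le1024C^2\log^{2a}(enT^{16})$. The dimension is therefore $\tilde O(C^2)$, and part 1 applies.

For the average-reward claim in Remark 5.4, divide the rewards by $H$. The sum above is then at most $T/H$. ∎

### B.5 Proof of Proposition 5.6

Let $n=\lceil H^a\rceil$ and $\theta\in[0,1]^n$. In the initial state, action $i\le n$ leads to state $i$. From state $i$, whatever the action, the process does one of three things:

- it moves to a rewarding state with probability $\theta_i/H$;
- it terminates with probability $(1-\theta_i)/H$;
- it stays at $i$ otherwise.

The rewarding state pays $1$ and terminates. This class is convex.

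In a one-step bandit there are $n$ unknown means, each confined to a known interval of length at most $1/H$. Acting on any fixed $\theta$ costs at most $K/H$, and upper confidence bounds cost $O(\sqrt{nK\log(eK)})$. Using the first rule for $K\le H$ and the second for $K>H$ gives $\mathsf R(K)=O_a(K^{1/2+a})$.

Now let $\theta$ be a uniformly random standard basis vector. Each episode tries one coordinate. Within the first $\lfloor n/2\rfloor$ episodes, the learner finds the nonzero coordinate with probability at most $1/2$. The expected regret is thus at least $\frac12\min\{K,\lfloor n/2\rfloor\}$. ∎

## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Freedman-type inequality).** Let $X_1,\dots,X_T$ be martingale differences with $|X_t|\le1$ and conditional variances $v_t$. With probability at least $1-e^{-\iota}$, $\sum_tX_t\le\sum_tv_t+\iota$.

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\sum_t(X_t-v_t)$ is a supermartingale. Apply Markov's inequality. ∎

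The next lemma is a form of the elliptical potential argument (Abbasi-Yadkori et al., 2011).

**Lemma C.2.** Let $y_1,\dots,y_n\in\mathbb R^p$ have norm at most $A$. Call $y_k$ *new* at accuracy $\varepsilon$ if no $c$ with $\|c\|_2\le1$ satisfies $\|y_k-\sum_{i<k}c_iy_i\|_2\le\varepsilon$. At most $p\log_2(1+nA^2/\varepsilon^2)$ vectors are new.

*Proof.* Let $\Sigma_k=\varepsilon^2I+\sum_{i<k}y_iy_i^\top$, $v=\Sigma_k^{-1}y_k$ and $c_i=\langle y_i,v\rangle$. Then

$$y_k-\sum_{i<k}c_iy_i=\varepsilon^2v,\qquad\|c\|_2^2+\varepsilon^2\|v\|_2^2=y_k^\top\Sigma_k^{-1}y_k .$$

A new vector therefore has $y_k^\top\Sigma_k^{-1}y_k>1$, so it doubles the determinant. Finally, $\det\Sigma_{n+1}/\det\Sigma_1\le(1+nA^2/\varepsilon^2)^p$. ∎

**Lemma C.3 (Classical facts).**

1. (Markov) A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
2. (Auerbach) Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
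3. A subset of a ball of radius $A$ in a $p$-dimensional normed space contains an $\varepsilon$-net of size at most $(1+2A/\varepsilon)^p$.

## References

- Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Ayoub, A., Jia, Z., Szepesvári, C., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. *ICML*.
- Azar, M. G., Osband, I. and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Chen, L., Jafarnia-Jahromi, M., Jain, R. and Luo, H. (2021). Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. *NeurIPS*.
- Chen, L., Jain, R. and Luo, H. (2022). Improved no-regret algorithms for stochastic shortest path with linear MDP. arXiv:2112.09859.
- Chen, Z., Li, C. J., Yuan, A., Gu, Q. and Jordan, M. I. (2023). A general framework for sample-efficient function approximation in reinforcement learning. arXiv:2209.15634.
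- Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Du, S. S., Kakade, S. M., Lee, J. D., Lovett, S., Mahajan, G., Sun, W. and Wang, R. (2021). Bilinear classes: A structural framework for provable generalization in RL. arXiv:2103.10897.
- Flanders, H. (1962). On spaces of linear transformations with bounded rank. *J. London Math. Soc.* 37.
- Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
- He, J., Zhao, H., Zhou, D. and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
- Huang, J., Zhong, H., Wang, L. and Yang, L. (2024). Horizon-free and instance-dependent regret bounds for reinforcement learning with general function approximation. *AISTATS*.
- Jiang, N. and Agarwal, A. (2018). Open problem: The dependence of sample complexity lower bounds on planning horizon. *COLT*.
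- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J. and Schapire, R. E. (2017). Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*.
- Jin, C., Yang, Z., Wang, Z. and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kim, Y., Yang, I. and Jun, K.-S. (2022). Improved regret analysis for variance-adaptive linear bandits and horizon-free linear mixture MDPs. *NeurIPS*.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A. and Langford, J. (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. *COLT*.
- Wang, R., Du, S. S., Yang, L. and Kakade, S. M. (2020). Is long horizon RL more difficult than short horizon RL? *NeurIPS*.
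- Wang, Z., Zhou, D., Lui, J. C. S. and Sun, W. (2024). Model-based RL as a minimalist approach to horizon-free and second-order bounds. arXiv:2408.08994.
- Wu, Y., Zhou, D. and Gu, Q. (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2102.07301.
- Zhang, Z., Ji, X. and Du, S. S. (2021a). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhang, Z., Yang, J., Ji, X. and Du, S. S. (2021b). Improved variance-aware confidence sets for linear bandits and linear mixture MDP. *NeurIPS*.
- Zhang, Z., Lee, J. D., Chen, Y. and Du, S. S. (2024). Horizon-free regret for linear Markov decision processes. arXiv:2403.10738.
- Zhao, H., He, J., Zhou, D., Zhang, T. and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. arXiv:2302.10371.
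- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. arXiv:2205.11507.
- Zhou, R., Zhang, Z., Fazel, M. and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.
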